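# Product synergies under independence of causal influence: classification and universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model of independence of causal influence (ICI) combines noisy causes through a Boolean function. Van Gerven, Lucas and van der Weide determined which influences and additive synergies such a function permits, but gave only sufficient conditions for product synergies. We show that the signs taken by a product synergy, as the parameters vary, form one of exactly twelve sets, and we give necessary and sufficient conditions for the sign to be always zero, always positive or always negative. The last two conditions are universal: they can express the non-negativity of any integer polynomial, even when the Boolean function is monotone. They are therefore complete for the universal theory of the reals, and we prove that no first-order condition on configurations can replace them. In contrast, all signs of a model are monotonic for all parameters exactly when its function is read-once.

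*Keywords:* Independence of causal influence; Qualitative probabilistic networks; Product synergy; Read-once functions; Theory of the reals

## 1. Introduction

The probability table of a variable with $n$ binary parents in a Bayesian network has $2^n$ rows. A model of *independence of causal influence* (ICI) generates this table from $n$ parameters and one Boolean function, the noisy OR being the familiar case. A developer who considers another function needs to know what behavior it implies before any parameter has been assessed.

Qualitative probabilistic networks provide a language for this question, through the *influences* and *additive synergies* of Wellman [17] and the *product synergies* of Henrion and Druzdzel [10]. Product synergies govern explaining away. Lucas [13] derived all three kinds of sign for functions composed from binary operators. Van Gerven, Lucas and van der Weide [8] then treated arbitrary Boolean functions. Their analysis covers every individual influence and additive synergy. For product synergies it consists of sufficient conditions, and the remaining functions are labeled ambiguous [8, Proposition 57]. To our knowledge this gap has stayed open.

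The underlying inequality also occurs elsewhere. Up to sign, a product synergy is a Rayleigh difference, as studied for matroids and set systems by Choe and Wagner [4,16]. Evfimievski, Fagin and Woodruff [6] met an inequality of the same shape in database privacy, and gave partial combinatorial criteria and an algebraic decision procedure. Chin [3] proved that the related property of real stability is coNP-hard for polynomials with rational coefficients. An ICI model offers no coefficients to adjust, since its function takes only the values 0 and 1. This is the main obstacle to determining what its product synergies can express.

We obtain the following results.

1. A product synergy has exactly twelve possible sets of signs, against six for influences and additive synergies. We characterize the sets $\{0\}$, $\{+\}$ and $\{-\}$ (Theorem 15) and correct one of the conditions of [8].
2. Every polynomial inequality on the non-negative orthant, with integer coefficients, is equivalent to the positivity of a product synergy (Theorem 16). This is our main result. Deciding positivity is $\forall\mathbb R$-complete (Theorem 18), and no condition of the kind used in [8] can be exact (Theorem 19).
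3. Signs can be treated jointly. One optimal bound on the parameters realizes all attainable monotonic influences and additive synergies at once (Corollary 12). Using a theorem of Gurvich [9], we also identify all models whose signs are monotonic for all parameters (Theorem 20).

Section 2 fixes the definitions, and Section 3 develops the polynomial tools. Section 4 contains the qualitative results, which are discussed in Section 5.

## 2. Preliminaries

### 2.1. ICI models

We identify a configuration in $\{0,1\}^n$ with the set of its true coordinates, and order configurations by inclusion. We write $x^{\mathbf m}=\prod_{i\in\mathbf m}x_i$ and denote the coordinatewise product by $\circ$. For a real function $g$ on configurations, let
$$\mathrm P[g](x)=\sum_{\mathbf m}g(\mathbf m)\prod_{i\in\mathbf m}x_i\prod_{i\notin\mathbf m}(1-x_i).$$
This polynomial is *multiaffine*: it has degree at most one in each variable.

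**Definition 1** (*ICI model*). An ICI model has binary causes $C_1,\dots,C_n$, binary intermediate variables $M_1,\dots,M_n$ and an effect $E=f(M_1,\dots,M_n)$, where $f$ is a Boolean *interaction function*. Given the causes, the $M_i$ are independent. The variable $M_i$ is true with probability $p_i\in(0,1)$ if $C_i$ is true, and is false otherwise. With $F=\mathrm P[f]$, we thus have
$$P(e\mid\mathbf c)=F(p\circ\mathbf c).\tag{1}$$

In [8] the value $p_i=1$ is also admitted. Weak inequalities extend to that value by continuity, but strict ones need not, so we use the open interval throughout.

**Example 2.** A patient carries two pathogens. Drugs $C_1$ and $C_3$ act on the first, drugs $C_2$ and $C_4$ act on the second, and $M_i$ states that drug $i$ is effective. Recovery requires that both pathogens be removed, so $f=(M_1\vee M_3)\wedge(M_2\vee M_4)$. We call this the *infection model*.

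### 2.2. Qualitative probabilistic networks

The *sign* of a finite list of numbers is $0$ if all entries vanish, and $\sim$ (*non-monotonic*) if there are both positive and negative entries. Otherwise it is the common sign, $+$ or $-$, of the non-zero entries.

**Definition 3** (*Influences and synergies*). The *additive synergy* of a non-empty set $T$ of causes is the sign of the list
$$\sum_{S\subseteq T}(-1)^{|T\setminus S|}P(e\mid S\cup\mathbf c),\tag{2}$$
where $\mathbf c$ runs through the configurations of the other causes. For $|T|=1$ it is called an *influence*. The *product synergy* of $C_1$ and $C_2$ for $e$ is the sign of the list
$$P(e\mid1,1,\mathbf c)P(e\mid0,0,\mathbf c)-P(e\mid1,0,\mathbf c)P(e\mid0,1,\mathbf c).\tag{3}$$
Other pairs of causes, and the value $\bar e$, are treated likewise.

**Definition 4** (*Sign set*). The *sign set* of an influence or synergy is the set of signs it takes as $p$ ranges over $(0,1)^n$. We write $\Sigma(f)$ for the sign set of (3).

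Negating $f$ exchanges $e$ and $\bar e$, so results on $\Sigma(f)$ cover every product synergy.

## 3. Properties of ICI models

### 3.1. General properties

Define the *difference function* $g_T(\mathbf m)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(S\cup\mathbf m)$. Its polynomial $\mathrm P[g_T]$ is the mixed derivative of $F$ in the variables of $T$. By (1), expression (2) equals $p^T\,\mathrm P[g_T](p\circ\mathbf c)$.

Let $f_{ab}$ be $f$ with $M_1=a$ and $M_2=b$, and let $F_{ab}=\mathrm P[f_{ab}]$. Expanding $F$ in $x_1$ and $x_2$ shows that (3) equals $p_1p_2R(p\circ\mathbf c)$, where
$$R=F_{11}F_{00}-F_{10}F_{01}=F\,\partial_1\partial_2F-\partial_1F\,\partial_2F.\tag{4}$$
For $\bar e$ the corresponding polynomial is $\bar R=R-\partial_1\partial_2F$; compare [8, Lemma 8].

It is convenient to pass to the odds $y_i=x_i/(1-x_i)$. Put $Z_{ab}=\sum_{\mathbf m}f_{ab}(\mathbf m)y^{\mathbf m}$. Then
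$$R(x)=\Delta_f(y)\prod_{i\ge3}(1-x_i)^2,\qquad \Delta_f=Z_{11}Z_{00}-Z_{10}Z_{01}.\tag{5}$$
If $y$ is the vector of odds of the parameters, the product synergy is therefore the sign of the list $\Delta_f(y\circ\mathbf c)$.

A *0/1 polynomial* is a multiaffine polynomial with coefficients in $\{0,1\}$. The $Z_{ab}$ are 0/1 polynomials, and any four 0/1 polynomials arise from some $f$. Inequalities between polynomials in the odds are meant pointwise on the non-negative orthant.

**Lemma 5.** *If $\Delta_f\ge0$ and $\Delta_f$ is not the zero polynomial, then there is a configuration $\mathbf c$ with $\Delta_f(y\circ\mathbf c)>0$ for every positive vector $y$.*

**Proof.** Choose $\mathbf c$ minimal such that $\Delta_f(y\circ\mathbf c)$ is not the zero polynomial. Each of its monomials contains every variable of $\mathbf c$, with exponent 1 or 2. Hence $\Delta_f(y\circ\mathbf c)=y^{\mathbf c}Q(y)$ with $Q$ multiaffine and non-zero.

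Fix a monomial $y^{\mathbf m}$ of $Q$. Set $y_i=\lambda$ for $i\in\mathbf m$ and $y_i=1/\lambda$ otherwise. As $\lambda\to\infty$ this monomial dominates the others, so its coefficient is positive. Thus all non-zero coefficients of $Q$ are positive. □

### 3.2. Analytical tools

We now show how additional causes can simulate integer coefficients. Their parameters cannot be fixed, because a sign set takes all parameters into account. We therefore arrange for odds equal to 1 to be the worst case. Call an inequality *tight* if equality holds when all the additional variables equal 1.

Coefficients on the larger side of an inequality are the easiest to simulate. For variables $w_1,\dots,w_r$, write $\omega=w_1\cdots w_r$ and call $w^S+\omega/w^S$ a *pair polynomial*.

**Lemma 6.** *There are $2^{r-1}$ pair polynomials, no two of which share a monomial. Any pair polynomials $\varphi,\varphi'$ satisfy the tight inequality $\varphi\varphi'\ge4\omega$.*

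**Proof.** They correspond to the complementary pairs of subsets, and each is at least $2\sqrt\omega$. □

For coefficients on the smaller side we use parity.

**Lemma 7.** *Let $\pi_0$ and $\pi_1$ be the sums of the multiaffine monomials in $w_1,\dots,w_8$ of even and of odd degree. Then $2^{25}\pi_j\le\prod_i(3+w_i)^2$ for $j=0,1$, and both inequalities are tight.*

**Proof.** Put $\tau_i=|1-w_i|/(1+w_i)\le1$. Since $\pi_0\pm\pi_1=\prod_i(1\pm w_i)$, we have
$$2\pi_j\le\Big(1+\prod_i\tau_i\Big)\prod_i(1+w_i).$$
On the other hand,
$$(3+w_i)^2=8(1+w_i)+(1-w_i)^2\ge8(1+w_i)(1+\tau_i^2/8).$$
By the inequality of the arithmetic and geometric means,
$$\prod_i(1+\tau_i^2/8)\ge1+\tfrac18\sum_i\tau_i^2\ge1+\Big(\prod_i\tau_i\Big)^{1/4}\ge1+\prod_i\tau_i.$$
The inequality follows, as $2\cdot8^8=2^{25}$. At $w=1$ both sides equal $2^{32}$. □

Both simulations lose a factor. The next lemma recovers any such factor exactly. Its proof starts from a form of the classical identity $(a+b+c)(ab+bc+ca)=(a+b)(b+c)(c+a)+abc$.

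**Lemma 8.** *For each integer $N\ge2$ there are non-zero 0/1 polynomials $\alpha,\beta,\gamma,\delta$ in $O(\log N)$ variables and a positive integer $h\le N^{O(1)}$ such that the inequality*
$$\gamma\delta\le4Nh\,\alpha\beta$$
*holds and is tight. They can be constructed in time $N^{O(1)}$.*

**Proof.** Take variables $u_l,v_l$ for $1\le l\le L$. By continuity we may assume that they are positive. Put
$$\alpha=\prod_l(1+u_l)(1+v_l),\qquad\beta=\prod_l(1+u_lv_l),$$
$$\Gamma=\prod_l(1+u_l+u_lv_l),\qquad\Gamma'=\prod_l(1+v_l+u_lv_l).$$
Shifting the three terms cyclically, in all factors at once, partitions the $3^L$ monomials of $\Gamma$ into $3^{L-1}$ triples. Each triple has geometric mean $\rho=\prod_l(u_l^2v_l)^{1/3}$, and hence sum at least $3\rho$. The same holds for $\Gamma'$ with $\rho'=\prod_l(u_lv_l^2)^{1/3}$. The quantities
$$X=\frac{\Gamma}{3^L\rho},\qquad Y=\frac{\Gamma'}{3^L\rho'},\qquad z_l=\frac{(1+u_l+u_lv_l)(1+v_l+u_lv_l)}{9u_lv_l}$$
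are all at least 1, and $XY=\prod_lz_l$. The identity
$$(1+u+uv)(1+v+uv)=(1+u)(1+v)(1+uv)+uv$$
gives
$$\frac{\alpha\beta}{8^L\rho\rho'}=\prod_l\Big(1+\tfrac98(z_l-1)\Big)\ge1+\tfrac98(XY-1).\tag{6}$$
The last step follows by expanding both sides in the non-negative numbers $z_l-1$.

Let $j$ be an integer such that $\nu=3^{L-1}/j$ satisfies $1\le\nu\le\sqrt{9/8}$. Let $\gamma$ be the sum of $j$ triples of $\Gamma$, and let $\delta$ be the sum of $j$ triples of $\Gamma'$. Bounding the omitted triples from below yields
$$\gamma\le\Gamma-3\rho(3^{L-1}-j)=3j\rho\,\big(1+\nu(X-1)\big),$$
and likewise $\delta\le3j\rho'(1+\nu(Y-1))$. With (6) we obtain
$$\gamma\delta\le9j^2\rho\rho'\big(1+\nu^2(XY-1)\big)\le\frac{9j^2}{8^L}\,\alpha\beta.$$
When all variables are 1, both ends equal $9j^2$.

The permitted values of $j$ are the integers in an interval of length more than $3^{L-1}/18$. Since $3>\sqrt8$, there is an even $L=O(\log N)$ for which this interval contains a multiple $j$ of $2N\cdot8^{L/2}$. Then $9j^2/8^L$ is a multiple of $4N$, and it is at most $(9/8)^L$. □

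Write $\|q\|$ for the sum of the absolute values of the coefficients of a polynomial $q$. The three lemmas combine as follows.

**Lemma 9.** *Let $A,B,U$ be non-zero multiaffine polynomials with non-negative integer coefficients. There are non-zero 0/1 polynomials $A',B',U',V'$, with $A'B'\ne U'V'$, such that*
$$A'B'\ge U'V'\iff AB\ge U.$$
*They can be constructed in time polynomial in the number of variables and in $\|A\|+\|B\|+\|U\|$.*

**Proof.** Each of the three steps below uses its own new variables.

First, choose the least $s\ge1$ such that $2^s$ bounds the coefficients of $U$. Take $s$ blocks of eight variables. Choosing $\pi_0$ or $\pi_1$ in every block and multiplying gives $2^s$ different 0/1 polynomials, no two of which share a monomial. Replace each coefficient $j$ of $U$ by a sum of $j$ of these, and call the resulting 0/1 polynomial $U_1$. Put $N=2^{25s}$, and let $\Omega$ be the product of $3+w$ over all $8s$ variables $w$. Lemma 7 gives the tight inequality $NU_1\le\Omega^2U$.

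Second, take $\alpha,\beta,\gamma,\delta,h$ from Lemma 8 for this $N$.

Third, choose the least $r\ge1$ such that $2^{r-1}$ bounds the coefficients of $h\Omega A$ and $\Omega B$. In these two polynomials, replace each coefficient $j$ by a sum of $j$ distinct pair polynomials. This gives 0/1 polynomials $A_1$ and $B_1$. By Lemma 6 they satisfy the tight inequality $A_1B_1\ge4h\omega\Omega^2AB$.

Now set $A'=\alpha A_1$, $B'=\beta B_1$, $U'=\gamma U_1$ and $V'=\delta\omega$. These are 0/1 polynomials, and the three inequalities give the tight inequality
$$A'B'-U'V'\ge4h\,\alpha\beta\,\omega\,\Omega^2\,(AB-U).$$
The inequality proves one implication, and its tightness proves the other.

If one variable of $\omega$ is 0 and all other variables are 1, then $V'=0<A'B'$. Hence $A'B'\neq U'V'$. Finally, the number of new variables is logarithmic in $\|A\|+\|B\|+\|U\|$, which gives the time bound. □

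It remains to express a polynomial of arbitrary degree through multiaffine ones. We use polarization, together with a penalty that keeps the copies of each variable together.

**Lemma 10.** *Let $q\ne0$ be a homogeneous integer polynomial of degree $d\ge2$ in $k$ variables. There are non-zero multiaffine polynomials $A,B,U$ with non-negative integer coefficients such that $AB\ge U$ if and only if $q\ge0$ on $[0,\infty)^k$. For fixed $d$, their coefficient sums and the construction time are polynomial in $k$ and $\|q\|$.*

**Proof.** Let $\Theta$ be the symmetric $d$-linear form with $\Theta(t,\dots,t)=d!\,q(t)$. It has integer coefficients, and $\|\Theta\|=d!\,\|q\|$. Put $K=2^d\|\Theta\|$.

Take $d$ vectors $y_1,\dots,y_d$ of $k$ variables each. Let $\ell_a$ be the sum of the entries of $y_a$, and let $\Pi=\prod_a\ell_a$. With $|\cdot|$ the Euclidean norm, the polynomial
$$W_{ab}=(\ell_a-\ell_b)^2-|y_a-y_b|^2=\sum_{i\ne j}(y_{ai}-y_{bi})(y_{aj}-y_{bj})$$
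is multiaffine. So are
$$A=4K\sum_a\ell_a,\qquad B=\sum_a\frac{\Pi}{\ell_a},\qquad U=4Kd^2\,\Pi+2K\sum_{a<b}W_{ab}\frac{\Pi}{\ell_a\ell_b}-\Theta(y_1,\dots,y_d).$$
A monomial with one variable from each vector has coefficient at least $4Kd^2-4K\binom d2-K>0$ in $U$. Every other monomial that occurs in $U$ has coefficient $4K$. The size bounds are immediate.

Let all variables be positive, and put $z_a=y_a/\ell_a$. From
$$\Big(\sum_a\ell_a\Big)\Big(\sum_a\frac1{\ell_a}\Big)=d^2+\sum_{a<b}\frac{(\ell_a-\ell_b)^2}{\ell_a\ell_b}$$
we obtain
$$\frac{AB-U}{\Pi}=2K\sum_{a<b}\frac{(\ell_a-\ell_b)^2+|y_a-y_b|^2}{\ell_a\ell_b}+\Theta(z_1,\dots,z_d).\tag{7}$$
Taking $y_1=\dots=y_d$ shows that $AB\ge U$ implies $q\ge0$.

For the converse, let $\eta=\max_{a,b}|z_a-z_b|$. Suppose that $\ell_a\ge\ell_b$. Since $\ell_a(z_a-z_b)=(y_a-y_b)-(\ell_a-\ell_b)z_b$ and $|z_b|\le1$, we have
$$\ell_a\ell_b\,|z_a-z_b|^2\le2|y_a-y_b|^2+2(\ell_a-\ell_b)^2.$$
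The first term on the right of (7) is therefore at least $K\eta^2$.

Let $t$ be the mean of the $z_a$, and write $z_a=t+v_a$. Then $|v_a|\le\eta$, and all entries of $t$ and $v_a$ lie in $[-1,1]$. Expand $\Theta(t+v_1,\dots,t+v_d)$ by multilinearity. The terms with exactly one $v_a$ cancel, because $\Theta$ is symmetric and $\sum_av_a=0$. There are fewer than $2^d$ terms with two or more of the $v_a$, and each has absolute value at most $\|\Theta\|\eta^2$. Thus
$$\Theta(z_1,\dots,z_d)\ge d!\,q(t)-K\eta^2.$$
So (7) is at least $d!\,q(t)$. If $q\ge0$, then $AB\ge U$ at all positive points, and by continuity on the whole orthant. □

## 4. Qualitative properties of ICI models

### 4.1. Qualitative influences and additive synergies

Fix $T$. Let $I_T$ be the set of minimal configurations at which $g_T$ is non-zero, and let $\sigma_T$ be the sign of the list of values of $g_T$ on $I_T$. For $|T|\le2$, part (i) below restates the classification of [8], where suitable parameters are chosen separately for each function and each influence. Part (ii) removes that dependence.

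**Proposition 11.** *Let $b=2^{|T|-1}$ and $\theta=\prod_{i\notin T}(1-p_i)$.*

(i) *The sign set of $T$ is $\{\sigma_T\}\cup\{\sim\}$ if $g_T$ takes both positive and negative values, and $\{\sigma_T\}$ otherwise.*

(ii) *A parameter vector $p$ produces the sign $\sigma_T$ for every $f$ if and only if $\theta\ge b/(b+1)$.*

**Proof.** For $\mathbf m\in I_T$ we have $\mathrm P[g_T](p\circ\mathbf m)=g_T(\mathbf m)p^{\mathbf m}$. The sign is therefore always $\sigma_T$ or $\sim$. It can be $\sim$ only if $g_T$ takes both signs, and in that case it is $\sim$ for $p$ near $(1,\dots,1)$. So (i) follows from (ii).

Suppose that $\theta\ge b/(b+1)$. The cases $\sigma_T\in\{0,\sim\}$ are clear, and by symmetry we may take $\sigma_T=+$. Let $\mathbf M$ be a random configuration with independent coordinates of means $x=p\circ\mathbf c$, and put $u=\sum_{\mathbf m\in I_T}x^{\mathbf m}$. Then $P(\mathbf M\in I_T)\ge\theta u$, while the union bound gives $P(g_T(\mathbf M)\ne0)\le u$. Since $g_T\ge1$ on $I_T$ and $g_T\ge-b$ everywhere,
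$$\mathrm P[g_T](x)\ge(b+1)P(\mathbf M\in I_T)-b\,P(g_T(\mathbf M)\ne0)\ge\big((b+1)\theta-b\big)u\ge0.$$

For necessity, define $f$ as follows, where $S\subseteq T$. Let $f(S)=1$ only for $S=T$. For $\mathbf m\ne\emptyset$, let $f(S\cup\mathbf m)=1$ exactly when $|T\setminus S|$ is odd. Then $g_T(\emptyset)=1$ and $g_T=-b$ elsewhere. Hence $\sigma_T=+$, while $\mathrm P[g_T](p)=(b+1)\theta-b$. □

**Corollary 12.** *Let signs in $\{0,+,-\}$ be prescribed for some influences and pairwise additive synergies. A function $f$ meets them all for some $p$ if and only if each prescribed sign equals the corresponding $\sigma_T$. It then meets them whenever $\prod_i(1-p_i)\ge2/3$.*

**Proof.** Apply Proposition 11 with $b\le2$. □

### 4.2. Product synergies

Say that $f$ *splits* if $f=f'\wedge f''$, where $f'$ and $f''$ are functions of complementary sets of variables, the first containing $M_1$ and the second containing $M_2$. The next proposition is the Boolean form of a known factorization criterion for multiaffine polynomials; see [15].

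**Proposition 13.** *The polynomial $\Delta_f$ is zero if and only if $f$ splits.*

**Proof.** If $f$ splits, then $Z_{ab}=U_aV_b$ for suitable polynomials, so $\Delta_f=0$.

Conversely, let $\Delta_f=0$. The zero function splits, so assume that $f\ne0$. Divide a non-zero row of the matrix $(Z_{ab})$ by the greatest common divisor of its entries, and call the result $(V_0,V_1)$. By unique factorization, both rows are polynomial multiples of it, say $Z_{ab}=U_aV_b$. Hence
$$\sum_{\mathbf m}f(\mathbf m)y^{\mathbf m}=(U_0+y_1U_1)(V_0+y_2V_1).$$
The left side is multiaffine, so the factors share no variable. Its monomials are then exactly the products of one monomial from each factor, which means that $f$ splits. □

**Example 14.** The infection model splits, so $\Sigma(f)=\{0\}$. The analysis in [8] uses the function $r(\mathbf m,\mathbf m')=f_{11}(\mathbf m)f_{00}(\mathbf m')-f_{01}(\mathbf m)f_{10}(\mathbf m')$, which here equals $(m_3'-m_3)m_4'$. It is $1$ at $(\emptyset,\{3,4\})$ and $-1$ at $(\{3\},\{4\})$, and it vanishes at all pairs below these two. Proposition 54 of [8] would therefore give the sign $\sim$. That proposition, and Lemmas 52 and 53 there, fail because different pairs can contribute the same monomial to $\Delta_f$ and cancel.

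We can now determine all possible sign sets.

**Theorem 15** (*Classification*).

(i) *$\Sigma(f)=\{0\}$ if and only if $f$ splits.*

(ii) *$\Sigma(f)=\{+\}$ if and only if $f$ does not split and $\Delta_f\ge0$. The same holds for $\{-\}$ with $\Delta_f\le0$.*

(iii) *A non-empty subset of $\{0,+,-,\sim\}$ equals $\Sigma(f)$ for some $f$ if and only if it is none of $\{0,+\}$, $\{0,-\}$ and $\{+,-\}$.*

**Proof.** Every point of the orthant has the form $y\circ\mathbf c$ with $y$ positive. So (i) and (ii) follow from Proposition 13 and Lemma 5.

If $\Sigma(f)\subseteq\{0,+\}$, then $\Delta_f\ge0$, so $\Sigma(f)$ is $\{0\}$ or $\{+\}$. This excludes $\{0,+\}$, and $\{0,-\}$ is symmetric. The parameters for which all entries of (3) are non-negative form a closed subset of $(0,1)^n$. So do those for which all entries are non-positive. If $\Sigma(f)=\{+,-\}$, these two non-empty sets would partition a connected space, which is impossible.

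To realize the other sets, let $Q_1,\dots,Q_k$ be multiaffine polynomials with coefficients in $\{0,\pm1\}$, and let $\mu$ be the product of all their variables. Write $Q_j=Q_j^+-Q_j^-$ with 0/1 polynomials $Q_j^\pm$. With new variables $u_j$, set
$$Z_{11}=\sum_ju_jQ_j^+,\qquad Z_{10}=\sum_ju_jQ_j^-,\qquad Z_{00}=Z_{01}=\mu.$$
Then $\Delta_f=\mu\sum_ju_jQ_j$. A configuration that omits a variable of $\mu$ gives the value zero, and the other configurations select all subsums. The product synergy is thus the sign of the list $(Q_1,\dots,Q_k)$ at the given odds. Table 1 provides nine sets, and negating the lists provides the other three. □

**Table 1.** Lists realizing the sign sets, for odds $s,t>0$.

| List | Sign set |
|---|---|
| $0$ | $\{0\}$ |
| $1$ | $\{+\}$ |
| $1,\ -1$ | $\{\sim\}$ |
| $1,\ 1-s$ | $\{+,\sim\}$ |
| $1-s,\ s-1$ | $\{0,\sim\}$ |
| $1-s$ | $\{0,+,-\}$ |
| $1-s,\ 1-s-t$ | $\{+,-,\sim\}$ |
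| $s-t,\ t-s,\ (1-s)(1-t)$ | $\{0,+,\sim\}$ |
| $1-s,\ 1-t$ | $\{0,+,-,\sim\}$ |

The inequality in part (ii) has a very special form, so one might expect it to reduce to a combinatorial condition, as happens in Proposition 11. Our main theorem shows that it is as general as any polynomial inequality. We abbreviate ordered binary decision diagram to OBDD.

**Theorem 16** (*Universality*). *For every non-zero integer polynomial $q$ in $k$ variables there is a Boolean function $f$ such that*
$$\Sigma(f)=\{+\}\iff q\ge0\text{ on }[0,\infty)^k.\tag{8}$$
*For $q$ of fixed degree, the list of true configurations of $f$ can be computed in time polynomial in $k$ and $\|q\|$.*

*Within the same time one can compute an OBDD for a monotone function satisfying (8). For this function and all parameters, every influence is positive, the additive synergy of $C_1,C_2$ is positive, and their product synergy for $\bar e$ is negative.*

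**Proof.** Homogenize $q$ to a degree $d\ge2$ with one more variable. This does not affect non-negativity on the orthant. Lemmas 10 and 9 give non-zero 0/1 polynomials $A,B,U,V$ such that $AB-UV$ is not the zero polynomial, and is non-negative exactly when $q$ is. Taking them as $Z_{11},Z_{00},Z_{10},Z_{01}$ proves the first part, by Theorem 15.

For the second part, take two new variables $u,v$ and define $f'$ by
$$Z_{00}=B,\quad Z_{10}=B+uU,\quad Z_{01}=B+vV,\quad Z_{11}=B+uU+vV+uvA.$$
Then $\Delta_{f'}=uv(AB-UV)$, and $f'$ is monotone in $M_1$ and $M_2$ and depends on both. Let $F'$ and $R'$ be its polynomials as in (4), and put $H'=\partial_1\partial_2F'$. Since $Z_{11}+Z_{00}-Z_{10}-Z_{01}=uvA$, we have $H'>0$ on the open cube.

We handle the other variables by the standard dual-rail encoding. Replace each $M_i$, $i\ge3$, by a pair $(M_i,M_i^*)$. Define $f''$ by the first of these rules that applies:

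- if some pair is $(0,0)$, then $f''=0$;
- if some pair is $(1,1)$, then $f''=1$;
- otherwise $f''=f'(M_1,M_2,M_3,\dots)$.

This function is monotone and depends on all its variables, so all influences are positive. An OBDD for it follows the prefix tree of the true configurations of $f'$, with one extra state per level for having left the tree, and records which of the first two rules has become applicable. Its size is polynomial.

Let $a$ and $b$ be the probabilities that the second and the third rule are used. Let $t_i$ be the probability of $M_i=1$ given $M_i\ne M_i^*$. On the open cube we have $F''=a+bF'(x_1,x_2,t)$, and (4) gives
$$R''=ab\,H'(t)+b^2R'(t).$$
If $q\ge0$, then $R'\ge0$, so $R''>0$ on the open cube and $\Sigma(f'')=\{+\}$. Otherwise $R'(t)<0$ at some interior point $t$. Give the $i$th pair the odds $\varepsilon t_i$ and $\varepsilon(1-t_i)$. This produces the conditional probabilities $t_i$, and
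$$a/b=\prod_i\big(1+\varepsilon t_i(1-t_i)\big)-1.$$
Hence $R''<0$ for small $\varepsilon$, which proves (8).

Finally, on the open cube $\partial_1\partial_2F''=bH'>0$ and $\bar R''=-(1-F'')\,bH'-\partial_1F''\,\partial_2F''<0$. □

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the truth of existential sentences over the real numbers. The complementary class $\forall\mathbb R$ contains coNP. We use the theorem of Abrahamsen, Adamaszek and Miltzow [1] that the following problem, ETR-INV, is $\exists\mathbb R$-complete: does a given system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$?

We also need a variant, with small coefficients, of a hardness result of Schaefer and Štefankovič [14].

**Lemma 17.** *Deciding whether an integer quartic form is non-negative on the orthant is $\forall\mathbb R$-hard, even when its coefficients are written in unary.*

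**Proof.** See Appendix A. □

**Theorem 18.** *Let $f$ be given by the list of its true configurations or by an OBDD.*

(i) *Deciding whether $\Sigma(f)=\{+\}$ is $\forall\mathbb R$-complete. For OBDDs it remains hard when $f$ is monotone.*

(ii) *Deciding whether $+\in\Sigma(f)$ is $\exists\mathbb R$-hard.*

**Proof.** A list converts to an OBDD in polynomial time. Hardness in (i) follows from Lemma 17 and Theorem 16.

For membership, Theorem 15 shows that $\Sigma(f)=\{+\}$ exactly when $R\ge0$ on the unit cube and the integral of $R$ over the cube is positive. An OBDD gives arithmetic circuits of polynomial size for the $F_{ab}$, so the first condition is a universal sentence of polynomial length. For the second, pad the diagram so that every path tests every variable. The integral of $F_{ab}F_{a'b'}$ is then a sum over pairs of accepting paths. Each level contributes a factor $1/3$ if the two paths assign the same value, and $1/6$ otherwise. Dynamic programming over pairs of nodes computes this sum in polynomial time.

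For (ii), take an instance of ETR-INV. Introduce a copy $x'$ of each variable $x$, and one further variable $o$. Form the list consisting of:

- the polynomials $1$ and $\pm(o-1)$;
- for each variable, $\pm(x-x')$, $\ x+x'-1$ and $1+o-x$;
- for each equation, $\pm(x-1)$, $\ \pm(x+y'-z)$ or $\pm(xy'-1)$, as appropriate.

This list has sign $+$ at some positive point exactly when the instance is solvable. Now apply the construction in the proof of Theorem 15. □

In both representations $P(e\mid\mathbf c)$ is computable in polynomial time for given rational parameters. The hardness thus comes from the signs and not from probabilistic inference.

There is also an obstruction that needs no assumption about complexity classes. By a *first-order condition* we mean a fixed sentence whose quantifiers range over configurations. It may refer to the four functions $f_{ab}$ and to any relations that depend only on $n$, such as inclusion. The conditions on product synergies in [8] are all of this kind.

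**Theorem 19.** *No first-order condition holds exactly for the functions with $\Sigma(f)=\{+\}$.*

**Proof.** Replacing quantifiers by gates turns such a condition into circuits of constant depth and size $2^{O(n)}$ whose input is the truth table of $f$. By Furst, Saxe and Sipser [7], majority has no constant-depth circuits of polynomial size with AND, OR and NOT gates of unbounded fan-in.

Let $b_1,\dots,b_{2N}$ be bits. Take $\alpha,\beta,\gamma,\delta,h$ from Lemma 8, and distinct pair polynomials $\varphi_{ij}$, for $i\le2N$ and $j\le h$, in $O(\log N)$ further variables. Define $f$ by
$$Z_{11}=\alpha\sum_{i,j}b_i\varphi_{ij},\qquad Z_{00}=\beta\varphi_{11},\qquad Z_{10}=\gamma,\qquad Z_{01}=\delta\omega.$$
Lemmas 6 and 8 give the tight inequality
$$\Delta_f\ge4h\,\alpha\beta\,\omega\Big(\sum_ib_i-N\Big).$$
If some $b_i$ is 1, then $\Delta_f\ne0$, as in Lemma 9. So $\Sigma(f)=\{+\}$ exactly when $\sum_ib_i\ge N$.

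Here $n=O(\log N)$, and every entry of the truth table is a constant or one of the bits. We would thus obtain constant-depth circuits of polynomial size for majority, a contradiction. □

Negating $M_1$ changes $\Delta_f$ into $-\Delta_f$. Apart from the statements about monotone functions, Theorems 16, 18 and 19 therefore hold for the negative sign as well.

### 4.3. Qualitative causal patterns

By Theorem 16, fixing all influences and the additive synergy of a pair does not simplify the product synergy of that pair. Fixing the additive synergies of *all* pairs does.

A non-constant function is *read-once* if it has a formula over $\wedge$ and $\vee$ in which each variable occurs at most once, possibly negated. We merge adjacent gates of the same type, so that gates alternate and have at least two inputs. Put $s_i=-$ if $M_i$ occurs negated, and $s_i=+$ if it occurs unnegated.

For a monotone function, a *minterm* is a minimal set of variables whose truth forces the value 1. A *maxterm* is a minimal set whose falsity forces the value 0. Every minterm meets every maxterm. Gurvich's theorem [9,12] states that a non-constant monotone function is read-once if and only if all these intersections have exactly one element. The link between such sets and the sign of a mixed derivative, used below, is familiar in reliability theory [2].

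**Theorem 20.** *For a non-constant function $f$ the following are equivalent.*

(a) *No influence or pairwise additive synergy is non-monotonic for any parameters.*

(b) *The function $f$ is read-once.*

(c) *Every influence, pairwise additive synergy and product synergy has sign set $\{0\}$, $\{+\}$ or $\{-\}$.*

*In this case the influence of $C_i$ is $s_i$, and the synergies are given by Table 2. All signs involving a variable absent from the formula are zero.*

**Table 2.** Synergies of $C_i$ and $C_j$ for a read-once function.

| Lowest gate above $M_i$ and $M_j$ | Additive | Product for $e$ | Product for $\bar e$ |
|---|---|---|---|
| $\wedge$, the root | $s_is_j$ | $0$ | $-s_is_j$ |
| $\wedge$, not the root | $s_is_j$ | $s_is_j$ | $-s_is_j$ |
| $\vee$, the root | $-s_is_j$ | $-s_is_j$ | $0$ |
| $\vee$, not the root | $-s_is_j$ | $-s_is_j$ | $s_is_j$ |

**Proof.** Clearly (c) implies (a).

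Assume (a). By Proposition 11, no $g_T$ with $|T|\le2$ takes both signs. This property survives the negation of variables, so we may assume that $f$ is monotone. Suppose that a minterm $S$ and a maxterm $S'$ share two variables $i,j$. By minimality, $g_{\{i,j\}}$ equals $1$ at $S\setminus\{i,j\}$ and $-1$ at the complement of $S'$. This is a contradiction, so Gurvich's theorem gives (b).

Assume (b). Negating $M_i$ reflects $x_i$ and changes the sign of $\partial_i$, so we first take all $s_i=+$. The claims about influences and absent variables are then immediate.

Let the lowest gate above $M_i$ and $M_j$ be a conjunction. Write $u$ and $v$ for the probabilities of its inputs containing $M_i$ and $M_j$, and $w$ for the probability that its other inputs are all true. Then $F=a+b\,uvw$, where $a$ and $a+b$ are the probabilities of the effect when the gate is false and true, respectively.

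On the open cube we have $a<1$ and $\kappa=b\,w\,\partial_iu\,\partial_jv>0$. If the gate is the root, then $a=0$. Otherwise its parent is a disjunction, so making all variables outside the gate true makes $f$ true, and $a>0$. By (4),
$$\partial_i\partial_jF=\kappa,\qquad R=a\kappa,\qquad\bar R=(a-1)\kappa.$$
These signs hold weakly on the closed cube, and are attained when all other causes are present. This gives the first two rows of the table, for all choices of the $s_i$. The last two rows follow by applying the first two to $\neg f$. Hence (c) holds. □

The theorem also answers the converse question of finding a function from its signs.

**Corollary 21.** *Prescribe an influence $s_i\in\{+,-\}$ for each cause, and an additive synergy $s_{ij}\in\{0,+,-\}$ for each pair. Some interaction function has these signs for all parameters if and only if no $s_{ij}$ is zero and the graph with edge set $\{ij:s_{ij}=s_is_j\}$ has no induced path on four vertices. The function is then unique.*

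**Proof.** By Theorem 20, the function must be read-once and contain every variable, with polarities $s_i$. The edges must be exactly the pairs whose lowest common gate is a conjunction. A graph arises in this way from an alternating tree if and only if it has no induced path on four vertices, and the tree is then unique [5]. □

**Example 22.** Suppose an expert states that all four drugs of Example 2 promote recovery, that the pairs $\{1,3\}$ and $\{2,4\}$ have negative additive synergy, and that the other pairs have positive additive synergy. The graph is a four-cycle, and the infection model is the only model with these signs for all parameters. Table 2 supplies the product synergies without further assessment. For instance, that of $C_1$ and $C_3$ is negative given recovery and positive given failure to recover.

## 5. Discussion

The incompleteness of the conditions for product synergies in [8] has a structural cause. Influences and additive synergies are decided by the signs of a difference function and its minimal non-zero configurations, and an identically zero product synergy is decided by a factorization. A positive or negative product synergy can encode any polynomial inequality. The algebraic criterion of Theorem 15 is thus exact, and it cannot be replaced by a first-order one.

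For network design, Corollaries 12 and 21 give two usable tests. The first decides whether a given function can meet a specification of influences and additive synergies. The second finds the unique function, if there is one, that meets a complete specification whatever the parameters.

Two questions remain. The functions in Theorem 16 have polynomial size, but the exponent is large, and we have not tried to reduce it. Also, Theorem 18(ii) gives only a lower bound, so the exact complexity of deciding whether a sign is attainable is left open.

## Appendix A

**Lemma 17.** *Deciding whether an integer quartic form is non-negative on the orthant is $\forall\mathbb R$-hard, even when its coefficients are written in unary.*

**Proof.** Take an instance of ETR-INV with variables $x_1,\dots,x_k$. Substitute $x_i=(1+s_i)/2$, and add the equations $s_i+s_i'=3$ in non-negative variables $s_i,s_i'$. Clear denominators, and let $\Phi$ be the sum of the squared residuals of all equations. Put $D=3k+1$. The instance is solvable exactly when $\Phi$ has a non-negative zero, and every such zero has coordinate sum $3k$.

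Jeronimo and Perrucci [11, Theorem 1] prove the following bound. If an integer polynomial of degree $d$ in $m$ variables, with coefficients of bit size at most $\tau$, is positive on $\{x\ge0:\sum_ix_i\le1\}$, then it is at least
$$2^{-(\tau+1)d^{m+1}}\,d^{-(m+1)d^{m+1}}$$
there. Apply this to $\Phi$ with its variables scaled by $D$. We obtain a polynomially bounded, computable $L\geq1$ such that, for an unsolvable instance, $\Phi\ge2^{-2^L}$ at all non-negative points of sum at most $D$.

Following the squaring construction of [14, Lemma 2.7], put
$$\Psi=u_L^2-16D^2\Big[(4u_0-1)^2+\sum_{i=1}^L(u_i-u_{i-1}^2)^2\Big].$$
At $u_i=4^{-2^i}$ we have $\Psi>0$ and $\sum_iu_i<1$.

We claim that $\Psi\le2^{-2^L}$ whenever $u\ge0$ and $u_L\le D$. We may assume that $\Psi>0$. Put $\varepsilon=u_L/D\le1$. Each residual in the bracket then has absolute value less than $\varepsilon/4$. Hence $u_0\le3/8$, and by induction $u_i\le1/2$ for all $i$. If $u_i\ge\varepsilon$, then
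$$\tfrac12u_{i-1}\ge u_{i-1}^2\ge u_i-\tfrac14\varepsilon\ge\tfrac34u_i,$$
and in particular $u_{i-1}\ge\varepsilon$. As $u_L\ge\varepsilon$, these inequalities hold for every $i\ge1$. They give $\frac43u_i\le(\frac43u_{i-1})^2$, so $u_L\le2^{-2^L}$. Since $\Psi\le u_L^2$, the claim follows.

Thus $\Phi-\Psi$ is non-negative at all non-negative points of sum at most $D$ if and only if the instance is unsolvable. Let $t$ be a vector with one coordinate for each variable of $\Phi-\Psi$. Let $t_0$ be one more variable, and put $\ell=t_0+\sum_{i\ge1}t_i$. The integer quartic form
$$q=\ell^4\,(\Phi-\Psi)(Dt/\ell)$$
is non-negative on the orthant exactly when the instance is unsolvable, and $\|q\|$ is polynomially bounded. □
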